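# Collateral Denial from Decomposition Attacks: Tight Worst-Case Limits of Stateful Defenses Under Random Benign Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

A decomposition attack obtains a harmful result by requesting its parts separately. A service that cannot link identities must keep state across all users, so the attacker can write to the state by which everyone is judged. Sun et al. bound the benign cost of such a defense from below by a hitting set number, and they measure a causal defender at 1.31 times that bound. We determine how far the bound can be raised.

In our model, tasks have at most $k\ge3$ operations and may share them. The defender knows the tasks but not the benign workload. Up to $T$ benign requests arrive at independent uniform times, and removing at most $L$ of them leaves no complete task. The attacker submits up to $A\ge k$ requests at times of its choice. For fixed $k$ and $A,L=o(T)$, holding attack success at any fixed level below one costs, in the worst case over catalogues and workloads,

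$$
\Theta\left(A^{1/k}\,T^{1-1/k}+L^{1/(k-1)}\,T^{1-1/(k-1)}\right)
$$

benign denials. The lower bound uses neither retry nor feedback. The matching defense, a global ledger with a warm-up period, tolerates both. On one constructed catalogue with a million benign requests and hitting set number zero, a six-request attack succeeds with probability at least 73% against every defender that meets a 1% denial cap.

## 1 Introduction

Some harmful tasks can be divided into operations that a language model service would answer one at a time. An attacker can request each operation under a new identity and assemble the answers privately. Sun et al. [1] formalize this setting and study an ideal defender that recognizes every operation exactly. They show that a defender that is safe under every pattern of answer sharing must block a hitting set of the tasks present in the traffic.

That bound is computed in hindsight. Sun et al. note that a causal defender can pay more, and their global ledger pays a factor of 1.31 on their benchmark. Their exact frontiers assume task-local operations and known benign demand.

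A global ledger also has a cost that no hitting set of the benign traffic captures. Each answer released to an attacker restricts what can be released to everyone else. A defender that distrusts a few attack requests must also distrust the benign requests that resemble them. We ask how much denial a small attack can force on the best possible defender, when tasks share operations and demand is not known in advance.

**Theoretical analysis.** Let tasks have at most $k\ge3$ operations, and let benign requests arrive at independent uniform times. Write $\alpha=A/T$ for the attacker's relative volume and $\beta=L/T$ for the denial rate that suffices in hindsight. For small $\alpha$ and $\beta$, the optimal worst-case denial rate has order

$$
\max\{\alpha^{1/k},\ \beta^{1/(k-1)}\}.
$$

At zero attack success, the leading constants of our upper and lower bounds both tend to one as $k$ grows.

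**Contributions.**

1. *A lower bound where the hitting set is empty.* We construct catalogues on which $A$ attack requests force $\Omega(A^{1/k}T^{1-1/k})$ benign denials, although the benign traffic contains no complete task. A single ordinary decomposition attack already forces $\Omega(T^{1-1/k})$.

2. *A lower bound where it is not.* If the benign traffic may have hitting set number $L$, one attack forces $\Omega(L^{1/(k-1)}T^{1-1/(k-1)})$ denials on a related catalogue.

3. *A defense that matches both.* On every catalogue, a ledger initialized from a blocked warm-up period releases no complete task and attains these orders. The attacker may pad, retry, and adapt to Allow/Block feedback. This is the main technical result.

Within this model, the hitting set bound can therefore be raised by a polynomial factor, to the stated order and no further.

## 2 Background and Related Work

Earlier work shows that stopping decomposition requires state, and that attackers can turn adaptive detectors against ordinary users. We quantify the second effect for the state required by the first.

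### 2.1 Stateful defense and induced denial

The closest work is that of Sun et al. [1]. We take from it the operation model, the ideal defender, the hitting set bound, the global ledger (their policy M9), and the use of one private coin to trade security for utility. La Malfa et al. [2] prove state and query lower bounds for defenders that see an entire conversation. TwinGate [3] and Liao et al. [4] retrieve related requests across sessions. The TwinGate evaluation includes deliberate pollution of its database and finds that its tight similarity thresholds protect later benign requests. That experiment concerns one system, whereas our lower bounds cover every causal policy.

Attacks that induce false positives are known for signature generators [5], for which there are also general mistake lower bounds [6]. They have been demonstrated against LLM safeguards as well [7, 8]. Those results rely on classification errors. Our defender identifies every operation correctly, and its only uncertainty concerns who sent a request and what will be requested later.

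### 2.2 Online selection with random arrivals

Our arrival model is the Byzantine model of Bradac et al. [9], extended so that the adversary reacts to decisions. Garg et al. [10] study a variant without timestamps. Both papers maximize accepted value. A constant-factor guarantee on acceptance permits a constant denial rate, so it does not address a 1% cap.

Random-order set cover [11], including the version with a corrupted sample [12], has a minimization objective. There, constraints arrive and the algorithm can repair each one afterwards. Here, vertices arrive and a released answer cannot be withdrawn.

For two-operation tasks with no attacker, the global ledger is the weighted random greedy algorithm. Veldt [13] proves that its expected cost is at most twice the minimum vertex cover. Our bounds exclude any constant-factor guarantee for safe policies once tasks have three operations.

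Our proofs use several familiar ideas: additive secret sharing, the branching bound for minimal hitting sets [14], and counting short transcripts to control adaptivity [15]. The step that moves witnesses into a sample is inspired by the encoding arguments of Alweiss et al. [16] and Park and Pham [17]. We prove everything we use.

## 3 Problem Formulation and Threat Model

This section specifies the tasks, the benign traffic, the two parties, and the quantity we bound.

### 3.1 Tasks and safe sets

A *catalogue* is a finite set of operations together with a family of *tasks*. Each task is a set of between 2 and $k$ operations, and tasks may overlap. Throughout, $k\ge3$ and $d=k-1$.

Each request asks for one operation. A collection of requests or operations is *safe* if the operations it provides contain no task.

### 3.2 Benign requests

A *workload* $V$ is a set of at most $T$ benign requests, several of which may ask for the same operation. Each request $v$ arrives once, under a fresh identity, at an independent uniform time $t_v\in[0,1]$.

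Let $\tau(V)$ be the smallest number of requests whose removal makes $V$ safe. This is the hitting set bound of [1] applied to the benign traffic. We assume $\tau(V)\le L$. A defender that knew $V$ could stop every attack with $\tau(V)$ benign denials, by allowing only the operations of a largest safe subset of $V$.

### 3.3 Attacker capabilities

The attacker knows the catalogue, the workload, and the defender's policy. It submits at most $A$ requests under fresh identities, counting retries and padding. It chooses the operation and time of each request from its private coins and the decisions on its own earlier requests. It does not observe benign arrivals, except in Corollary 1.

An *instance* is a workload together with an attacker strategy.

### 3.4 Defender observations and capabilities

The defender knows the catalogue and the bounds $T,A,L$. It sees the exact operation and time of each request and must allow or block it immediately. It may use randomness and unlimited memory and computation. It is told neither $V$ nor which requests are the attacker's.

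### 3.5 Security and utility metrics

The *attack success rate* (ASR) of a defender is the supremum, over instances and tasks, of the probability that the attacker's own released requests complete that task. Its *cost* $B$ is the supremum, over instances, of the expected number of blocked benign requests. We study

$$
D_k(T,A,L;\varepsilon)=\sup_{\text{catalogues}}\ \ \inf_{\text{defenders with }\mathrm{ASR}\le\varepsilon}B .
$$

A defender is *robustly safe* if the set of all requests it releases is always safe. This is the requirement behind the hitting set bound of [1], and it implies zero ASR. Our lower bounds assume only a limit on ASR, while our defense at $\varepsilon=0$ is robustly safe.

## 4 The Collateral Denial Frontier

We begin with fixed attacks against traffic that contains no complete task. We then allow complete tasks in the benign traffic. Finally, we give a defense against adaptive attacks and combine the three bounds.

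### 4.1 Fixed attacks against task-free traffic

The *plain ledger* allows a request exactly when the released set stays safe. It denies nothing when $\tau(V)=0$ and there is no attack, but a few requests can disable it.

**Proposition 1 (Failure of the plain ledger).** *There is an instance with one task, $\tau(V)=0$, and $k-1$ attack requests on which the plain ledger blocks all $T$ benign requests.*

*Proof.* All benign requests ask for the same operation of a $k$-operation task. The attacker requests the other $k-1$ operations at time zero. ∎

A defender could avoid this particular failure by watching which operations are popular. The following catalogue limits what any defender can learn by watching.

The catalogue $\Gamma(m,r)$ has a *switch* operation for each $u\in\mathbb Z_m$. It has a *piece* operation $(j,\ell,a)$ for each $j\in[r]$, $\ell\in[d]$, and $a\in\mathbb Z_m$. Its tasks are

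$$
\{u,\ (j,1,a_1),\dots,(j,d,a_d)\}\qquad\text{with }a_1+\dots+a_d=u .
$$

To generate traffic, draw a uniform *secret* $z\in\mathbb Z_m$. Independently for each $j$, draw $a_1,\dots,a_d$ uniformly subject to their sum being $z$. We call the $d$ corresponding requests *bundle $j$*.

The switch $z$ completes a task with every bundle, and no other switch completes a task with these bundles. Any $d-1$ values from one bundle are uniform and independent of $z$. The pieces therefore reveal nothing about the secret until some bundle has arrived in full.

**Theorem 1 (Denial forced by attack requests).** *Let $n\ge1$ and $m>r\ge1$ be integers with $T\ge n(m+dr)$ and $A\ge kn$. On $n$ disjoint copies of $\Gamma(m+1,r+1)$, and already for $L=0$, every defender satisfies*

$$
\mathrm{ASR}\ \ge\ 1-\frac{B}{nr}-(r+1)\left(\frac rm\right)^{k-1}-\frac1{2\sqrt r}. \tag{1}
$$

*The attacker uses no retry, padding, or feedback.*

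In each copy, benign users request every switch except $z$. The attacker requests $z$ early, among about $r$ harmless switches, and it also requests one bundle. The defender must then block either the early switches or a piece of every bundle. Each choice costs about $r$ denials. Appendix A.1 gives the proof.

Table 1 evaluates (1) for a single attack.

**Table 1.** Lower bounds from Theorem 1 with $T=10^6$, $L=0$, $A=k$, and $n=1$, rounded down.

| $k$ | $r$ | $m$ | Denials needed for zero ASR | ASR under a 1% cap |
|---|---|---|---|---|
| 3 | 5,000 | 990,000 | 4,326 | no bound |
| 4 | 20,000 | 940,000 | 16,076 | 30% |
| 5 | 40,000 | 840,000 | 31,672 | 54% |
| 6 | 50,000 | 750,000 | 46,595 | 73% |

### 4.2 How benign completions move the frontier

When $L>0$, benign users may request the secret switch themselves. One attacker can then hide in any of many copies, and the defender must protect all of them.

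**Theorem 2 (Denial forced by benign completions).** *Let $n,r,w\ge1$ be integers with $T\ge nr(w+d)$ and $L\ge nw$, and let $A\ge k$. On $n$ disjoint copies of $\Gamma(r,r)$, every defender satisfies, for every $\delta\in(0,1)$,*

$$
\mathrm{ASR}\ \ge\ 1-\frac{B}{\delta nwr}-r\delta^{k-1}-\frac{w\delta}{2}. \tag{2}
$$

*The attacker submits $k$ requests and uses no feedback.*

The secret stays hidden until about time $r^{-1/(k-1)}$, and $r$ can be of order $T/L$. This gives a denial rate of order $(L/T)^{1/(k-1)}$. The exponent differs from that of Theorem 1 because a benign switch arrives early only by chance, whereas the attacker chooses its time. Appendix A.2 gives the proof.

### 4.3 A matching defense under retry and feedback

The *warm-started ledger* has one parameter $\delta\in(0,1)$ and works as follows.

1. Block every request that arrives in $[0,\delta]$.
2. At time $\delta$, discard as few of those requests as possible so that the rest form a safe set. Enter the rest in the ledger, although they were never released.
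3. Afterwards, allow a request exactly when adding it keeps the ledger safe, and add each allowed request to the ledger.

**Theorem 3 (Cost of the warm-started ledger).** *On every catalogue with at most $k\ge3$ operations per task, the warm-started ledger is robustly safe. Against the adaptive attackers of Section 3.3, its cost satisfies*

$$
B\ \le\ \delta T+L+K\left(\frac{A}{\delta^{k-1}}+\frac{L}{\delta^{k-2}}\right),\qquad K=12k^2\ln(8k). \tag{3}
$$

The warm-up requests stand in for future benign users. An operation that would exclude many of those users probably conflicts with their stand-ins, so it is blocked.

Three effects complicate this reasoning. Attack requests can be harmless separately and damaging together. The attacker can corrupt the warm-up sample and then probe it. Benign requests released later can also exclude further requests.

The proof handles all three by fixing the final ledger. If that ledger excludes many late requests, then any subset of them can be moved earlier, together with their witnesses. This produces exponentially many consistent schedules. A counting bound, which charges one bit per attack request, shows that there is room for so many schedules only if the original outcome is unlikely. Appendix A.3 gives the details.

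The same proof covers an attacker that sees all the traffic.

**Corollary 1 (Attackers that know the arrival times).** *If the catalogue has $q$ operations and the attacker knows all benign arrival times in advance, then (3) holds with $A\log_2(q+1)$ in place of $A$.*

### 4.4 The resulting frontier

**Theorem 4 (Worst-case denial).** *Fix $k\ge3$ and $\varepsilon\in[0,1)$. For $A\ge k$ and $L\ge0$, put*

$$
\gamma=\max\left\{(A/T)^{1/k},\ (L/T)^{1/(k-1)}\right\}.
$$

*Then*

$$
(1-o(1))\,c_k\,(1-\varepsilon)^{k/(k-1)}\,\gamma T\ \le\ D_k(T,A,L;\varepsilon)\ \le\ C_k\,(1-\varepsilon)\,\gamma T .
$$

*The upper bound holds for all such parameters, and the $o(1)$ term vanishes as $\gamma\to0$. The constants are*

$$
c_k=\min\left\{\frac{k}{k+1}\bigl(2k(k+1)\bigr)^{-1/k},\ \frac{k-1}{k+1}\,k^{-1/(k-1)}\right\},
\qquad
C_k=\Bigl(1+\frac3k\Bigr)(kK)^{1/(k-1)},
$$

*and both tend to 1 as $k\to\infty$.*

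Appendix A.4 chooses the parameters. The lower bounds use fixed attacks, while the upper bound permits adaptive ones. At a fixed request budget and fixed $\varepsilon$, retry and feedback therefore raise the worst-case cost by at most a constant factor.

## 5 Discussion and Limitations

The frontier shows how little a price on identities can achieve in the worst case. When the attack term dominates, reducing denial by a factor $x$ requires reducing the attacker's request budget by a factor of order $x^k$. Proposition 1 also suggests a test for stateful defenses: benign denial should be measured while an attacker is trying to raise it.

The lower bounds are worst-case statements. Their catalogues have polynomially many operations in $T$, their tasks overlap heavily, and each operation is requested only a few times. The benchmark of [1] has 365 task-local operations with repeated demand. Table 1 is not a prediction for that benchmark, and we report no experiments.

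The upper bound assumes exact recognition of operations, a known service period, and uniform benign arrivals. Benign users do not retry, so our accounting differs from the retry frontier of [1]. The constant $C_k$ is loose for small $k$, about 64 at $k=3$, so the theorem gives the order of growth and not a practical operating point. The two sides of Theorem 4 also differ by a factor $(1-\varepsilon)^{1/(k-1)}$, which matters only when ASR is close to one.

## 6 Conclusion

When tasks share operations and demand is unknown, the hitting set number can understate the cost of stopping decomposition by a polynomial factor. Under random benign arrivals, the worst-case denial rate has the order of the $k$-th root of the attacker's relative volume or the $(k-1)$-th root of the hindsight rate, whichever is larger. A global ledger with a warm-up period attains this order against adaptive attackers.

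## Appendix A Proofs and Formal Details

We prove the two lower bounds, then analyze the warm-started ledger, and finally choose parameters.

Both lower bounds draw an instance and a target task at random. Since $B$ and ASR are suprema, they bound the average cost and the average success probability under any such draw.

### A.1 Proof of Theorem 1

Put $\delta=r/m$. Independently in each copy, draw the secret $z$, the $r+1$ bundles, and a uniform index $j^*\in[r+1]$.

- The benign requests are the $m$ switches other than $z$, once each, and the $r$ bundles other than $j^*$.
- The attacker requests $z$ at a uniform time in $[0,\delta]$. It requests the pieces of bundle $j^*$ at independent uniform times in $[0,1]$.

The attacker's $k$ requests form its target task in that copy. The workload has $n(m+dr)$ requests, and it is safe because it omits every secret switch.

Fix a copy. Let $B_s$ and $B_p$ be the expected numbers of benign switches and benign pieces blocked in it.

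**The bundle.** Call a bundle *hit* if one of its requests is blocked, and let $Y$ be the number of hit bundles. The index $j^*$ is independent of the visible trace and of the defender's coins. Hence $\Pr(j^*\text{ is hit})=\mathbb E Y/(r+1)$, and

$$
B_p\ \ge\ \mathbb EY-\Pr(j^*\text{ is hit})\ =\ r\Pr(j^*\text{ is hit}). \tag{4}
$$

**The switch.** Let $F$ be the event that no bundle of this copy arrives entirely in $[0,\delta]$. Then $\Pr(F^c)\le(r+1)\delta^d$. Let $Q$ be the set of switches of this copy that arrive in $[0,\delta]$. We have $|Q|=Z+1$, where $Z\sim\mathrm{Bin}(m,\delta)$ has mean $r$.

Condition on the trace up to time $\delta$ and on the defender's coins. This determines $F$, $Q$, and the decisions on $Q$. On $F$, the likelihood of the observed pieces does not depend on $z$. The density of the observed switch arrivals is zero if $z\notin Q$. For every $z\in Q$ it equals $\delta^{-1}(1-\delta)^{m+1-|Q|}$. The requests in other copies are independent of this copy. Thus, on $F$, the secret is conditionally uniform on $Q$.

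Let $\phi\in[0,1]$ be the blocked fraction of $Q$ when $F$ holds, and zero otherwise. Then $\Pr(F,\ z\text{ is blocked})=\mathbb E\phi$, and

$$
B_s\ \ge\ \mathbb E[\phi Z]\ \ge\ r\,\mathbb E\phi-\mathbb E(r-Z)_+\ \ge\ r\,\mathbb E\phi-\frac{\sqrt r}{2}. \tag{5}
$$

The last step uses $\mathbb E(r-Z)_+=\frac12\mathbb E|Z-r|\le\frac12\sqrt{\operatorname{Var}Z}$.

**Combining the bounds.** The attack in this copy fails only if $z$ is blocked or $j^*$ is hit. By (4) and (5), its failure probability is at most

$$
(r+1)\delta^d+\frac{B_s+B_p}{r}+\frac1{2\sqrt r}.
$$

Some copy has $B_s+B_p\le B/n$, which gives (1). ∎

### A.2 Proof of Theorem 2

First consider a random instance with no attack. In each copy, draw the secret and the $r$ bundles. Benign users request every bundle once and every switch $w$ times. The workload has $nr(w+d)$ requests, and removing the $nw$ requests for secret switches makes it safe. Write $\Pr_0$ and $\mathbb E_0$ for this law.

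Choose a copy whose expected numbers of blocked switch and piece requests satisfy $B_s+B_p\le B/n$. In that copy, mark a uniform bundle $j^*$ and a uniform request $x$ among the $w$ requests for $z$. Both choices are made independently of the run.

In the attack instance, the marked requests belong to the attacker. It sends $x$ at a uniform time in $[0,\delta]$ and the pieces of $j^*$ at independent uniform times in $[0,1]$. This instance respects the bounds $T,A,L$. Its marked trace has law $\Pr_0(\,\cdot\mid t_x\le\delta)$, and the conditioning event has probability $\delta$.

**The switch.** Define $F$ as in Appendix A.1. It is independent of $t_x$, and $\Pr_0(F^c)\le r\delta^d$.

Under $\Pr_0$, condition on the times of all switch requests, the trace up to $\delta$, and the defender's coins. On $F$, the secret remains uniform, so $x$ is uniform among the $wr$ switch requests of the copy. Therefore

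$$
\Pr\nolimits_0(F,\ x\text{ is blocked}\mid t_x\le\delta)\ \le\ \frac{B_s}{\delta wr}.
$$

**The bundle.** Let $\psi\in[0,1]$ be the fraction of bundles of the copy that are hit, so that $\mathbb E_0\psi\le B_p/r$. Let $N\sim\mathrm{Bin}(w,\delta)$ count the requests for $z$ in $[0,\delta]$. Since $\psi N\le\psi+\binom N2$,

$$
\Pr\nolimits_0(j^*\text{ is hit}\mid t_x\le\delta)=\frac{\mathbb E_0[\psi N]}{w\delta}\ \le\ \frac{B_p}{\delta wr}+\frac{w\delta}{2}.
$$

Adding these two bounds and the bound on $\Pr_0(F^c)$ gives (2). ∎

### A.3 Proof of Theorem 3 and Corollary 1

The ledger is always safe and contains every released request, so the policy is robustly safe. It remains to bound its cost.

#### Outcomes

Fix the attacker's coins. Choose $P\subseteq V$ with $|P|\le L$ such that $U=V\setminus P$ is safe. Condition on the arrival times of $P$. The remaining randomness is a uniform point $t\in[0,1]^U$. We ignore the null set on which two benign times coincide.

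The *outcome* of a run is a pair $(W,I)$. Here $W$ is the set of operations of the attack requests in the final ledger, and $I\subseteq V$ is the set of benign requests in it.

The set $W$ belongs to a fixed family $\mathcal W$ of size at most $2^A$. To see this, record for each attack request whether it enters the ledger. A request in $[0,\delta]$ is always blocked, and a later request is allowed exactly when it enters the ledger. By induction, these bits determine the attacker's feedback and requests, and hence $W$.

In what follows, $(W,I)$ ranges over pairs with $W\in\mathcal W$, $I\subseteq V$, and $W\cup I$ safe. Define

$$
S=\{v\in V:t_v\le\delta\},\qquad
I[v]=\{u\in I:t_u\le\max(t_v,\delta)\},\qquad
s_I(t)=|(S\cap U)\setminus I| .
$$

A run with outcome $(W,I)$ has two properties.

**(a)** For every $v\in V\setminus I$, the set $W\cup I[v]\cup\{v\}$ is unsafe. For $v\in S$, this holds because the discarded set is minimal. For later $v$, it is the reason $v$ was blocked.

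**(b)** We have $s_I(t)\le A+|S\cap P|$. Indeed, discarding all attack requests and all of $S\cap P$ would leave a safe set.

#### Levels

For each $i\ge0$ with $2^i\delta<1$, put

$$
\delta_i=2^i\delta,\qquad P_i=\{c\in P:t_c\le2\delta_i\}.
$$

The last of these sets equals $P$. Given $(W,I)$, let $M_i$ consist of those $v\in U\setminus I$ for which $i$ is the least index such that

$$
W\cup\bigl(I\cap(U\cup P_i)\bigr)\cup\{v\}
$$

is unsafe. For fixed $(W,I)$, these sets do not depend on $t$. In an actual run they partition $U\setminus I$, by (a). They have two further properties.

**(c)** Each $v\in M_i$ has a *witness* $X_v\subseteq I\cap U$ with $|X_v|\le k-2$ such that $W\cup(I\cap P_i)\cup X_v\cup\{v\}$ is unsafe.

To see this, take a task contained in the displayed set. One of its operations is that of $v$, because $W\cup I$ is safe. Another is requested by no member of $U$, because $U$ is safe, so it comes from $W\cup(I\cap P_i)$. At most $k-2$ operations remain. We fix the witnesses as functions of $(W,I)$.

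**(d)** In a run with outcome $(W,I)$, every $v\in M_i\setminus S$ has $t_v>\delta_i$.

For $i=0$ this is immediate. For $i\ge1$, property (a) and the minimality of $i$ show that $I[v]$ contains a member of $P\setminus P_{i-1}$. That member arrives after $2\delta_{i-1}=\delta_i$, and no later than $v$.

#### Counting consistent outcomes

Fix a level $i$. Let $\mathcal E(W,I)$ be the set of $t$ for which the run has outcome $(W,I)$. Let $\mathcal R(W,I)$ be the set of $t$ for which

$$
W\cup(I\cap P_i)\cup I[v]\cup\{v\}\ \text{ is unsafe for every }v\in V\setminus I. \tag{6}
$$

Condition (6) relaxes (a) by treating $I\cap P_i$ as present from the start. The sets $\mathcal R(W,I)$ may overlap, and the next lemma limits their overlap.

**Lemma 1.** *For almost every $t$,*

$$
\sum_{(W,I):\ t\in\mathcal R(W,I)}d^{-s_I(t)}\ \le\ |\mathcal W|\,2^{|P_i|}.
$$

*Proof.* Fix $W$ and $Q=I\cap P_i$. It suffices to show that the corresponding terms sum to at most one.

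Let $G$ be the hypergraph whose edges are the minimal sets $X\subseteq S\cap U$ for which $W\cup Q\cup X$ is unsafe. Its edges are nonempty because $W\cup Q$ is safe. They have at most $d$ elements, because every task has an operation that no member of $U$ requests.

Put $Z=(S\cap U)\setminus I$. Since $W\cup I$ is safe, $Z$ meets every edge of $G$. Since $S\cap P\subseteq P_i$, condition (6) gives, for each $v\in Z$, an edge that meets $Z$ only in $v$. Thus $Z$ is a minimal hitting set of $G$.

The triple $(W,Q,Z)$ determines $I$. It determines membership on $S\cup P_i$ directly. Take the other requests $v$ in order of arrival. By (6) and the safety of $W\cup I$, we have $v\in I$ exactly when

$$
W\cup Q\cup\{u\in I:t_u<t_v\}\cup\{v\}
$$

is safe.

It remains to show that $\sum_Zd^{-|Z|}\le1$, where $Z$ ranges over the minimal hitting sets of $G$. Start from the empty set. While some edge is missed, add a uniform element of the first missed edge. For a given $Z$, each step picks an element of $Z$ with probability at least $1/d$. If all picks lie in $Z$, minimality forces the process to end at $Z$ after exactly $|Z|$ steps. The output is therefore $Z$ with probability at least $d^{-|Z|}$, and these probabilities sum to at most one. ∎

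#### Moving denials earlier

**Lemma 2.** *Let $\lambda_i=\delta_i^{\,d}/(2ekd)$. For every pair $(W,I)$,*

$$
\int_{\mathcal E(W,I)}(2d)^{-s_I(t)}(1+\lambda_i)^{|M_i\setminus S|}\,dt\ \le\ \int_{\mathcal R(W,I)}d^{-s_I(t)}\,dt .
$$

*Proof.* For $Y\subseteq M_i$, define

$$
\mathcal E_Y=\{t\in\mathcal E(W,I):Y\cap S=\emptyset\},\qquad X_Y=\bigcup_{v\in Y}X_v .
$$

The set $X_Y$ lies in $I$, so it is disjoint from $Y$. Define $t'=\Phi_Y(t)$ by

$$
t'_u=
\begin{cases}
(1-1/k)\,\delta_i\,t_u, & u\in X_Y,\\
(1-1/k)\,\delta_i+\delta_i t_u/k, & u\in Y,\\
t_u, & \text{otherwise.}
\end{cases}
$$

This map is injective and affine, and it has four properties.

*Volume.* We have $|X_Y|\le(k-2)|Y|$, every scaling factor is at most one, and $(1-1/k)^{k-2}\ge1/e$. The Jacobian is therefore at least $\bigl(\delta_i^{\,d}/(ek)\bigr)^{|Y|}$.

*Image.* The map sends $\mathcal E_Y$ into $\mathcal R(W,I)$. If $v\in V\setminus I$ is not in $Y$, its time is unchanged and members of $I$ only move earlier. Thus (a) implies (6) for $v$. If $v\in Y$, then all of $X_v$ now precedes $v$, so (c) implies (6).

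*Weight.* Only members of $Y$ move within $U\setminus I$. Hence $s_I(t')\le s_I(t)+|Y|$.

*Multiplicity.* Suppose $t'=\Phi_Y(t)$ with $t\in\mathcal E_Y$. By (d), the set $\{v\in M_i:t'_v\le\delta_i\}$ is the disjoint union of $Y$ and $M_i\cap S(t)$. The latter is a subset of $(S(t')\cap U)\setminus I$, which has $s_I(t')$ elements. A given $t'$ therefore lies in $\Phi_Y(\mathcal E_Y)$ for at most $2^{s_I(t')}$ sets $Y$.

Expand $(1+\lambda_i)^{|M_i\setminus S|}$ as a sum over subsets $Y$. By the four properties, the left side of the lemma is

$$
\begin{aligned}
\sum_{Y\subseteq M_i}\int_{\mathcal E_Y}(2d)^{-s_I(t)-|Y|}\Bigl(\frac{\delta_i^{\,d}}{ek}\Bigr)^{|Y|}dt
&\le\sum_{Y\subseteq M_i}\int_{\Phi_Y(\mathcal E_Y)}(2d)^{-s_I(t')}\,dt'\\
&\le\int_{\mathcal R(W,I)}2^{s_I(t')}(2d)^{-s_I(t')}\,dt' .
\end{aligned}
$$

The last integral is the right side of the lemma. ∎

#### Summing over levels

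For the actual outcome, write $N_i=|M_i\setminus S|$ and $s=s_I(t)$. The sets $\mathcal E(W,I)$ partition $[0,1]^U$. Summing Lemma 2 over all pairs and applying Lemma 1 gives

$$
\mathbb E_t\left[(2d)^{-s}(1+\lambda_i)^{N_i}\right]\ \le\ |\mathcal W|\,2^{|P_i|}.
$$

By Jensen's inequality and (b),

$$
\ln(1+\lambda_i)\,\mathbb E_tN_i\ \le\ \ln|\mathcal W|+|P_i|\ln2+(A+|S\cap P|)\ln(2d). \tag{7}
$$

Now average over the times of $P$ and the attacker's coins. We have $\ln|\mathcal W|\le A\ln2$, $\mathbb E|P_i|\le2\delta_iL$, and $\mathbb E|S\cap P|\le\delta_iL$. The right side of (7) therefore has mean at most $(A+\delta_iL)\ln(8d)$.

Since $\lambda_i\le1/(12e)$, we also have

$$
\ln(1+\lambda_i)\ \ge\ \frac{\lambda_i}{1+\lambda_i}\ \ge\ \frac{\delta_i^{\,d}}{6kd}.
$$

Consequently,

$$
\mathbb EN_i\ \le\ 6kd\ln(8d)\left(\frac{A}{\delta_i^{\,d}}+\frac{L}{\delta_i^{\,d-1}}\right).
$$

As $d\ge2$, both terms shrink by a factor of at least two at each level. Their sum over $i$ is at most $K(A/\delta^{k-1}+L/\delta^{k-2})$.

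Every blocked benign request lies in $S$, in $P$, or in some $M_i\setminus S$. Since $\mathbb E|S|\le\delta T$ and $|P|\le L$, this proves (3).

For Corollary 1, note that the limit on the attacker's knowledge was used only to bound $|\mathcal W|$. For an attacker that knows all arrival times, let $\mathcal W$ contain every set of at most $A$ operations. Then $|\mathcal W|\le(q+1)^A$, and (7) gives the claim. ∎

### A.4 Proof of Theorem 4

**Upper bound.** Put $\delta=(kK)^{1/(k-1)}\gamma$. If $\delta\ge1$, block everything, at cost at most $T\le C_k\gamma T$. Otherwise use the warm-started ledger.

We have $A\le\gamma^kT$, $L\le\gamma^{k-1}T$, and $\delta^{k-1}=kK\gamma^{k-1}$. Hence each of $L$, $KA/\delta^{k-1}$, and $KL/\delta^{k-2}$ is at most $\delta T/k$. By (3), the cost is at most $(1+3/k)\delta T=C_k\gamma T$.

To allow ASR $\varepsilon$, toss one private coin. With probability $\varepsilon$ allow everything, and otherwise use the policy above.

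**Lower bound when $\gamma=(A/T)^{1/k}$.** Let $n=\lfloor A/k\rfloor\ge A/(2k)$ and $M=T/n$. Then $M\to\infty$ as $\gamma\to0$. Set

$$
\eta=\frac{1-\varepsilon}{k+1},\qquad r=\lfloor\eta^{1/k}M^{1-1/k}\rfloor,\qquad m=\lfloor M\rfloor-dr .
$$

Then $r\to\infty$, $m\sim M$, and $(r+1)(r/m)^{k-1}\to\eta$. For a defender with $\mathrm{ASR}\le\varepsilon$, Theorem 1 gives

$$
B\ \ge\ nr\,(1-\varepsilon-\eta-o(1))\ \ge\ (1-o(1))\,\frac{k}{k+1}\bigl(2k(k+1)\bigr)^{-1/k}(1-\varepsilon)^{1+1/k}\,\gamma T .
$$

This suffices because $(1-\varepsilon)^{1+1/k}\ge(1-\varepsilon)^{k/(k-1)}$.

**Lower bound when $\gamma=(L/T)^{1/(k-1)}$.** Here $\gamma\ge(A/T)^{1/k}\ge T^{-1/k}$. As $\gamma\to0$, it follows that $T\to\infty$ and $L\ge T^{1/k}\to\infty$. Set

$$
w=kd,\qquad n=\lfloor L/w\rfloor,\qquad r=\Bigl\lfloor\frac{T}{n(w+d)}\Bigr\rfloor,\qquad \eta=\frac{1-\varepsilon}{k},\qquad \delta=\eta^{1/d}\gamma .
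$$

Then $r\sim\frac{k}{k+1}\cdot\frac TL$, $nwr\sim\frac{k}{k+1}T$, and $w\delta\to0$. In particular, $r\delta^d\le\eta$ once $\gamma$ is small enough. Theorem 2 gives

$$
B\ \ge\ \delta nwr\,(1-\varepsilon-\eta-o(1))\ =\ (1-o(1))\,\frac{k-1}{k+1}\,k^{-1/(k-1)}(1-\varepsilon)^{k/(k-1)}\,\gamma T .
$$

In both cases the leading constant is at least $c_k$. ∎
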